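# Budget Minimization with a Few Additional Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Budget Minimization, $n$ jobs with positive or negative costs must be ordered, subject to precedence constraints, so that the largest cost of a prefix is minimum. The problem is NP-hard. Gottschau, Happach, Kaiser, and Waldmann (2019) solve it in polynomial time on series-parallel and on convex bipartite partial orders. We study how fast these cases deteriorate when a fixed number $k$ of arbitrary precedence constraints is added. For convex bipartite orders and $k\ge1$, time $O(n^{2k+4}\log n)$ suffices, while the Strong Exponential Time Hypothesis (SETH) excludes time $O(n^{2k+1-\varepsilon})$. Under SETH, each added constraint therefore costs a factor $n^2$, up to an additive constant in the exponent. For forests and $k\ge 2$, the best exponent lies between $k$ (under SETH) and $k+3$. For all series-parallel orders we give an $n^{O(k)}$ algorithm. The algorithms receive the original order and the added constraints as input. The lower bounds hold even for deciding whether the budget is zero, with polynomially bounded integer costs.

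## 1 Introduction

An instance $(N,\trianglelefteq,c)$ of Budget Minimization consists of a set $N$ of $n$ jobs, a partial order $\trianglelefteq$ on $N$, and costs $c\in\mathbb R^N$. A *schedule* is a linear order of the jobs, and it is *feasible* if it extends $\trianglelefteq$. The *level* of a prefix is its total cost. The *budget* $b(S)$ of a schedule $S$ is the largest level of a prefix, including the empty one. We seek a feasible schedule of minimum budget. The problem is also known as minimizing the maximum cumulative cost.

Let $N^+$ and $N^-$ be the jobs of non-negative and of negative cost. An order is *bipartite* if all its strict relations lie in $N^+\times N^-$. It is *convex* if $N^+$ has a linear order in which the predecessors of each job of $N^-$ form an interval, or if the same holds for $N^-$ and the successors of each job of $N^+$. Replacing the linear order and its intervals by a tree and its subtrees gives the *tree-convex* orders.

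*Series-parallel* orders are built from single jobs by disjoint union and by placing one order entirely before another. They include the *forests*: in an in-forest every job has at most one immediate successor, and in an out-forest at most one immediate predecessor.

A *$k$-augmentation* of a *base order* $\trianglelefteq_0$ is a partial order obtained by adding at most $k$ pairs to $\trianglelefteq_0$ and taking the transitive closure. We ask how much of the tractability of the base order survives.

**Related Work.** Abdel-Wahab and Kameda [1] and Monma and Sidney [10] solved the series-parallel case. Rafiey et al. [11] showed NP-hardness for bipartite orders and solved several bipartite classes. Gottschau et al. [5] solved the convex case, using a decomposition of optimal schedules into irreducible intervals. They asked for further classes on which this decomposition leads to polynomial algorithms.

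The closest result on augmentations that we know is due to Klein, Lu, and Netzer [8], who solve disjoint chains with one added constraint. Modular decomposition [12] extends series-parallel sequencing algorithms to orders whose prime quotients have bounded width. However, a single constraint added to a forest can create a prime quotient of unbounded width. We know of no earlier lower bound in terms of $k$.

Some of our ideas have precedents. Choosing whether to place an item before or after a bottleneck underlies the hardness of weighted layout and pebbling problems [7, 9]. Replacing a module by a chain is classical [1, 10] and is called linearization in [7]. Splitting a cost profile at its minima is familiar from typical sequences [2].

**Our Results.** Running times count arithmetic operations. Our algorithms receive the base order and the added pairs, or the tree, as part of the input.

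**Theorem 1 (Main Result).** *The following bounds hold for all fixed $k$, $\ell$ in the stated ranges and all $\varepsilon>0$.*

| Precedence constraints | Solvable in time | Impossible under SETH |
|---|---|---|
| $k$-augmented convex bipartite, $k\ge1$ | $O(n^{2k+4}\log n)$ | $O(n^{2k+1-\varepsilon})$ |
| $k$-augmented forest, $k\ge2$ | $O(n^{k+3}\log n)$ | $O(n^{k-\varepsilon})$ |
| $k$-augmented series-parallel, $k\ge2$ | $n^{6k+O(1)}$ | $O(n^{k-\varepsilon})$ |
| tree-convex with $\ell\ge3$ leaves | $O(n^{\ell+2}\log n)$ | $O(n^{\ell-1-\varepsilon})$ |

In three of the four rows, the coefficient of the parameter is exact. In particular, under SETH, one constraint added to a convex order already rules out time $O(n^{3-\varepsilon})$.

In Section 2, we derive all lower bounds from one construction, which also shows W[2]-hardness. In Section 3, we prove that some optimal schedule decomposes recursively into segments with short descriptions. In Section 4, we use this decomposition for series-parallel base orders. For the other three rows, we extend the dynamic program of [5]. Section 5 lists open questions.

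## 2 Hardness of Augmented Instances

We use the following result to pass to bipartite orders.

**Theorem 2 (Bipartite Reduct; [5, Theorem 2 and Corollary 3]).** *Keeping only the precedence relations in $N^+\times N^-$ does not change the minimum budget. An optimal schedule of this bipartite reduct can be converted into an optimal schedule of the original instance in polynomial time.*

The conversion in [5] makes at most $n^2$ repair steps and takes $O(n^4)$ time.

An instance of $m$-Orthogonal Vectors, for $m\ge2$, consists of $m$ lists $v_{i,0},\dots,v_{i,\nu}\in\{0,1\}^d$, where $i\in[m]$ and $\nu,d\ge1$. A *solution* is a choice of indices $x_1,\dots,x_m$ with
$$\sum_i v_{i,x_i}(t)\le m-1\qquad\text{for all }t\in[d].$$

SETH [6] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $z$ variables cannot be solved in time $O(2^{(1-\delta)z})$. It excludes time $\nu^{m-\varepsilon}d^{O(1)}$ for every fixed $m\ge2$ and $\varepsilon>0$, by the argument of Williams [13]: split the variables into $m$ groups, and represent each partial assignment by the vector of clauses it does not satisfy.

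### 2.1 The Construction

Each list becomes a sequence of tasks. A schedule selects a vector by completing an initial part of this sequence before it pays for an expensive gate. The peaks inside the tasks then test the coordinates one by one, without any precedence constraint between different tasks.

Let $\ell=m+1$ and $s=m\nu\ge2$. Add an $\ell$-th list $v_{\ell,0},\dots,v_{\ell,s}$ of zero vectors. Put $\nu_i=\nu$ for $i\le m$, and $\nu_\ell=s$. Every solution extends to the new list in such a way that $\sum_{i=1}^{\ell}x_i=s$.

For $i\in[\ell]$, $y\in[\nu_i]$, and $t\in[d]$, define
$$a_{i,y}(t)=2t+v_{i,y}(t)-v_{i,y-1}(t),\qquad \kappa_t=2ts+m-1-\sum_i v_{i,0}(t).$$
Set $a_{i,y}(0)=0$ and
$$K=2ds+m,\qquad G=(2s-1)K,\qquad B=2\ell sK.$$
Each $a_{i,y}$ is non-decreasing, and for $t\in[d]$ we have
$$0\le a_{i,y}(t)\le 2t+1\le 2ts-1\le\kappa_t<K. \tag{1}$$
For every choice of indices $0\le x_i\le\nu_i$, telescoping gives
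$$\sum_i\sum_{y\le x_i}a_{i,y}(t)-\kappa_t=2t\Big(\sum_i x_i-s\Big)+\sum_i v_{i,x_i}(t)-(m-1). \tag{2}$$

The instance has three kinds of jobs.

- **Tasks.** For each $i\in[\ell]$ and $y\in[\nu_i]$, task $(i,y)$ is a chain $p_1,q_1,\dots,p_d,q_d$ with
$$c(p_t)=a_{i,y}(t)-a_{i,y}(t-1)+B-\kappa_t>0,\qquad c(q_t)=-(B-\kappa_t)<0.$$
The task contributes $a_{i,y}(t)+B-\kappa_t$ to the level after $p_t$, and $a_{i,y}(t)$ after $q_t$.
- **Gates.** There are $h$ gates of cost $G$ each, where $1\le h\le\ell$. Every list is assigned to one gate. If $h>1$, a further job $f$ of cost $-(h-1)G$ succeeds all gates.
- **Rewards.** The reward $\rho_{i,y}$ has cost $-2K$ and succeeds task $(i,y)$. The rewards of list $i$ form a chain $\rho_{i,1},\rho_{i,2},\dots$, which succeeds the gate of that list.

There are $n=\Theta(m\nu d)$ jobs, and all costs are integers of absolute value $O(n^3)$.

**Lemma 3 (Correctness of the Construction).** *For every assignment of lists to gates, the minimum budget is at most $B$ if and only if the Orthogonal Vectors instance has a solution.*

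*Proof.* Given indices $x_i$, we call the tasks $(i,y)$ with $y\le x_i$ *selected*.

Suppose $x$ is a solution with $\sum_i x_i=s$. We schedule the jobs in four phases.

1. For $t=1,\dots,d$, run the pair $p_t,q_t$ of each selected task. In round $t$, the level never exceeds $\sum_i\sum_{y\le x_i}a_{i,y}(t)+B-\kappa_t$. This is at most $B$ by (2). The phase ends at a level of at most $\kappa_d<K$.
2. Run all gates, and then $f$ if it exists. The level stays below $K+hG\le B$ and ends below $K+G=2sK$.
3. Collect the $s$ rewards of the selected tasks. The level becomes negative.
4. Run the remaining tasks list by list, in increasing order of $y$, each followed by its reward. By (1), a task started at a negative level stays below $B$. Together with its reward, it lowers the level.

Conversely, consider a feasible schedule of budget at most $B$. Let $x_i$ be the largest index such that all $p$-jobs of the tasks $(i,1),\dots,(i,x_i)$ precede the first gate.

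We claim that $\sum_i x_i\ge s$. Otherwise, since there are $2s$ tasks, some $p$-job follows the first gate. Consider the prefix that ends with the first such job, say $p_t$. It contains rewards only of selected tasks, hence at most $s-1$ rewards. The gates and $f$ together contribute at least $G$. Every task contributes a non-negative amount, and the task of $p_t$ contributes at least $B-\kappa_t$. So the level is at least
$$B-\kappa_t+G-2K(s-1)=B-\kappa_t+K>B,$$
a contradiction.

Now fix $t\in[d]$ and consider the last job $p_t$ among the selected tasks. The prefix ending with this job contains no gate, and hence neither $f$ nor a reward. Every selected task contributes at least $a_{i,y}(t)$, and one of them contributes $B-\kappa_t$ more. The left-hand side of (2) is therefore non-positive. Since $\sum_i x_i\ge s$, we obtain $\sum_i v_{i,x_i}(t)\le m-1$. ∎

### 2.2 Lower Bounds

**Theorem 4 (Lower Bounds under SETH).** *The lower bounds of Theorem 1 hold even for deciding whether the minimum budget is zero, with integer costs of absolute value $O(n^3)$.*

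*Proof.* Add an isolated job of cost $-B$. It can always be scheduled first, so the minimum budget is now zero exactly if a solution exists. It remains to choose $m$ and the gates.

In the bipartite reduct, the predecessors are as follows:

- $q_t$ has the predecessors $p_1,\dots,p_t$ in its own task;
- $\rho_{i,y}$ has its gate and all $p$-jobs of the tasks $(i,1),\dots,(i,y)$;
- $f$ has the gates.

The *leg* of list $i$ is the sequence of its $p$-jobs, ordered lexicographically by $(y,t)$.

*Convex orders.* Take $m=2k+1$ and $h=k+1$, and assign two lists to each gate. For each gate in turn, write down one of its legs backwards, then the gate, then its other leg forwards. In this linear order, every predecessor set of the reduct is an interval, except that of $f$. Deleting $k$ of the $k+1$ constraints on $f$ leaves a convex order. So the reduct is a $k$-augmentation of a convex order.

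*Forests and series-parallel orders.* Take $m=k$ and one gate. Delete the $k$ constraints from the gate to $\rho_{2,1},\dots,\rho_{\ell,1}$ from the generating relations. The remaining ones generate an in-forest.

*Tree-convex orders.* Take $m=\ell-1$ and one gate, and attach the $\ell$ legs to the gate as paths. Every predecessor set of the reduct is a subtree of this tree, which has $\ell$ leaves.

By Theorem 2, passing to the reduct preserves the minimum budget. Each instance can be written down in $O(n)$ operations, using forest arcs, interval endpoints, or path endpoints. Hence an $O(n^{m-\varepsilon})$ algorithm, with $0<\varepsilon\le1$, would solve $m$-Orthogonal Vectors in time $O((\nu d)^{m-\varepsilon})$. ∎

No multiplicative approximation is possible within these time bounds either, since it would distinguish budget zero from a positive budget.

**Corollary 5 (Parameterized Hardness).** *On each class of Theorem 1, Budget Minimization is W[2]-hard with parameter $k$ or $\ell$, respectively. Under the Exponential Time Hypothesis, it has no algorithm with running time $g(k)\,n^{o(k)}$ or $g(\ell)\,n^{o(\ell)}$, respectively, for any computable $g$.*

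*Proof.* Dominating Set with solution size $m$ has the corresponding hardness properties [3, 4]. It is the special case of $m$-Orthogonal Vectors in which every list contains, for each vertex, the vector of vertices that it does not dominate. A list of all-ones vectors can be added to make $m$ odd. The construction is polynomial in $m$, $\nu$, and $d$, and the new parameter is at most $m+2$. ∎

## 3 Structure of Optimal Schedules

We now prepare the algorithm for augmented series-parallel orders. Such an order will be reduced to a part of small width with many chains attached to it. The difficulty is that the progress of all these chains cannot be stored in a dynamic program. We show that one threshold describes all the progress that matters to a segment of the schedule.

### 3.1 Blocks and Modules

We recall the terminology of [5]. For $I\subseteq N$, let $c(I)$ be its cost and $b(I)$ the minimum budget of the induced instance. Its *return* is $r(I)=c(I)-b(I)\le0$.

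The *cbr-preorder* $\preceq$ puts the sets of negative cost first and compares them lexicographically by $(b,r)$. It compares sets of non-negative cost by $r$.

*Ideals* and *filters* are the downward and upward closed sets, and an *interval* is the intersection of an ideal and a filter. An interval $I$ is *irreducible* if $I\preceq J$ for every ideal $J$ of $I$. A feasible schedule is in *increasing irreducible structure* if it is a concatenation of optimal schedules of irreducible intervals $I_1\preceq I_2\preceq\cdots$. We call these intervals its *blocks*, and we write $\oplus$ for concatenation.

**Lemma 6 (Properties of Blocks; [5]).**

(i) *Every schedule in increasing irreducible structure is optimal. For series-parallel orders, such a schedule and its blocks can be computed in polynomial time.*

(ii) *Suppose a schedule orders the jobs of an irreducible interval $I$ feasibly among themselves. These jobs can be replaced by any optimal schedule of $I$, placed at the position of a suitable one of them, without increasing the budget.*

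(iii) *Suppose a schedule contains optimal schedules of $I$ and $J$ contiguously, with $I$ first, and that $J\preceq I$. Then moving $J$ directly before $I$, or moving $I$ directly behind $J$, does not increase the budget, for at least one of these two moves.*

These are Lemma 15 with Corollary 25, Lemma 13 with its proof, and Lemma 9 of [5]. Parts (ii) and (iii) do not assert feasibility of the result.

A *module* is a set $M$ such that each job outside $M$ precedes all of $M$, succeeds all of $M$, or is incomparable with all of $M$.

**Lemma 7 (Contraction of Modules).** *Given disjoint modules, fix a schedule in increasing irreducible structure for each of them. Some optimal schedule of $N$ contains all their blocks contiguously, with the jobs of each module in the fixed order.*

*Proof.* Start with an optimal schedule and treat one module $M$ at a time. Make its blocks contiguous by Lemma 6(ii). Then sort them by applying Lemma 6(iii) to inverted pairs that are consecutive among the blocks of $M$.

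Every step inserts jobs at, or next to, a position held by $M$. Hence a job that preceded or succeeded all of $M$ still does so, and the schedule is feasible once $M$ is sorted. Jobs outside $M$ keep their order, and adjacent ones remain adjacent. So the modules treated earlier are not disturbed. ∎

We may therefore contract these blocks to indivisible *items*. A single job also counts as an item. An item $e$ that starts at level $\lambda$ and ends at level $\lambda'$ reaches the peak
$$\lambda+b(e)=\lambda'-r(e).$$
Define its *height* by $\omega(e)=b(e)$ if $c(e)<0$, and by $\omega(e)=-r(e)$ otherwise. A sequence sorted by $\preceq$ consists of negative items of non-decreasing height, followed by non-negative items of non-increasing height.

### 3.2 Cores and Valleys

**Definition 8 (Core and Pendants).** A set $U$ of items is a *core* if the other items are partitioned into *pendants* with the following properties.

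(a) Each pendant is a module and a chain, and this chain is sorted by $\preceq$.

(b) If items of two different pendants are comparable, then an item of $U$ lies between them.

For a sufficiently large $\Lambda$, we add to the core a job of cost $\Lambda$ before all items and a job of cost $-\Lambda$ after all items. This raises the minimum budget by exactly $\Lambda$. It also makes every intermediate level at least as large as the initial and the final level. Let $B$ now denote the minimum budget.

Fix a linear order $<$ on the pendant items that is consistent with $\preceq$ and with each pendant.

Consider a feasible schedule in which the core appears as $u_1,\dots,u_m$, and put $A_g=\{u_1,\dots,u_g\}$ for $0\le g\le m$. *Gap $g$* consists of the pendant items after $u_g$ and before $u_{g+1}$. Gaps $0$ and $m$ are empty. The schedule is *sorted* if each gap follows $<$. Sorting the gaps preserves feasibility by Definition 8, and it does not increase the budget by Lemma 6(iii).

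In a sorted schedule, the *valley* $T_g$ is the prefix that contains $A_g$, all gaps before gap $g$, and the negative items of gap $g$. Its *slack* is $\sigma_g=B-c(T_g)$.

For an ideal $A$ of the core, let $\overline A$ consist of

- the items of $A$,
- the negative pendant items whose core predecessors all lie in $A$, and
- the non-negative pendant items that have a core successor in $A$.

The next lemma says that $T_g$ agrees with $\overline{A_g}$ on all items that fit into the slack.

**Lemma 9 (Valleys of an Optimal Schedule).** *There is a sorted optimal schedule $S$ such that the following holds for every $g$.*

(i) *Every item in gap $g$ has height at most $\sigma_g$.*

(ii) *A pendant item of height at most $\sigma_g$ lies in $T_g$ if and only if it lies in $\overline{A_g}$.*

*Proof.* Let $\Phi$ be the sum of the gap indices of the negative pendant items, minus the corresponding sum for the non-negative ones. Choose an optimal schedule minimizing $\Phi$ and sort its gaps. Sorting does not change $\Phi$.

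(i) A negative item in gap $g$ starts at a level of at least $c(T_g)$. A non-negative one ends at such a level. In both cases its peak is at least $c(T_g)+\omega(e)$, and this is at most $B$.

(ii) Let $\omega(e)\le\sigma_g$, and suppose first that $e$ is negative. If $e\in T_g$, then $e\in\overline{A_g}$ by feasibility. Assume that $e\in\overline{A_g}\setminus T_g$, and let $e'$ be the first item of its pendant outside $T_g$. By (a), the item $e'$ is negative and $\omega(e')\le\omega(e)$.

Move $e'$ directly behind $T_g$. Its predecessors in the core and in its own pendant lie in $T_g$. By (b), so do all its other predecessors. Its new peak is $c(T_g)+\omega(e')\le B$, and the items it overtakes now start at lower levels. The new schedule is thus feasible and optimal. But $e'$ has moved from a later gap into gap $g$, so $\Phi$ has decreased, a contradiction.

Now suppose that $e$ is non-negative. If $e\in\overline{A_g}$, then $e\in T_g$ by feasibility. Assume that $e\in T_g\setminus\overline{A_g}$, and let $e'$ be the last item of its pendant in $T_g$. Then $e'$ is non-negative and $\omega(e')\le\omega(e)$.

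Move $e'$ to the end of $T_g$. By (a) and (b), none of its successors lies in $T_g$. It now ends at level $c(T_g)$, so its peak is at most $B$. The items it passes start no higher than before. Since $e'$ has moved from an earlier gap into gap $g$, the value $\Phi$ has again decreased. ∎

### 3.3 Hills

Fix a schedule $S$ as in Lemma 9. A pair $(\alpha,\beta)$ with $0\le\alpha<\beta\le m$ is a *hill* if
$$\sigma_g\le\min\{\sigma_\alpha,\sigma_\beta\}\qquad\text{for all }\alpha<g<\beta.$$
The right-hand side is the *threshold* of the hill.

For core ideals $A\subseteq A'$ and $\theta\in\mathbb R$, define
$$W(A,A',\theta)=\{e\in\overline{A'}\setminus\overline A:\ e\in U\text{ or }\omega(e)\le\theta\}.$$
This set does not depend on $S$. For a set $X$ of pendant items, let $X^+$ and $X^-$ list its non-negative and its negative items in the order $<$.

**Lemma 10 (Decomposition of Hills).** *Let $(\alpha,\beta)$ be a hill with threshold $\theta$. The items of $W(A_\alpha,A_\beta,\theta)$ form a contiguous segment $Z(\alpha,\beta)$ of $S$. In (i) and (ii), $X$ denotes the items of this segment that are not displayed otherwise.*

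(i) *If $\beta=\alpha+1$, then $Z(\alpha,\beta)=X^+\oplus u_\beta\oplus X^-$.*

(ii) *Otherwise, there is a $\gamma$ such that $(\alpha,\gamma)$ and $(\gamma,\beta)$ are hills with a common threshold $\theta'\le\theta$, and*
$$Z(\alpha,\beta)=X^+\oplus Z(\alpha,\gamma)\oplus Z(\gamma,\beta)\oplus X^-.$$

(iii) *The pair $(0,m)$ is a hill, and $Z(0,m)=S$.*

*Proof.* Apply Lemma 9(ii) at $\alpha$ and at $\beta$. It shows that $W(A_\alpha,A_\beta,\theta)$ arises from $T_\beta\setminus T_\alpha$ by deleting the pendant items of height greater than $\theta$. By Lemma 9(i), no deleted item lies in a gap strictly between $\alpha$ and $\beta$.

The segment $T_\beta\setminus T_\alpha$ begins with the non-negative items of gap $\alpha$, in non-increasing order of height. It ends with the negative items of gap $\beta$, in non-decreasing order of height. So the deleted items form a prefix and a suffix of this segment. This proves contiguity and (i).

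For (ii), choose $\gamma$ strictly between $\alpha$ and $\beta$ with maximum slack. Then $(\alpha,\gamma)$ and $(\gamma,\beta)$ are hills with threshold $\theta'=\sigma_\gamma\le\theta$. The set $X$ consists of the pendant items of $T_\beta\setminus T_\alpha$ with height in $(\theta',\theta]$. By Lemma 9(i), they lie in gap $\alpha$ or gap $\beta$. The former are non-negative and precede $Z(\alpha,\gamma)$. The latter are negative and follow $Z(\gamma,\beta)$.

Finally, $(0,m)$ is a hill by the choice of $\Lambda$. Nothing is deleted from it, because gaps $0$ and $m$ are empty. ∎

## 4 Algorithms for Augmented Instances

### 4.1 Series-Parallel Partial Orders

Lemma 10 translates directly into a dynamic program.

**Theorem 11 (Cores of Bounded Width).** *Fix $w\ge1$. Given an instance with $n$ items and a core that is covered by $w$ chains, an optimal schedule of the items can be computed in time $O(n^{3w+4})$.*

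*Proof.* The core has $O(n^w)$ ideals. Let $\Theta$ consist of $-1$ and the heights of all pendant items. Rounding a threshold down to a value in $\Theta$ does not change the sets $W$.

We process the triples $(A,A',\theta)$, with core ideals $A\subsetneq A'$ and $\theta\in\Theta$, by increasing $|A'\setminus A|$. For each triple we form candidate schedules of $W(A,A',\theta)$. As before, $X$ denotes the items not displayed otherwise.

- If $A'\setminus A=\{u\}$, the only candidate is $X^+\oplus u\oplus X^-$.
- Otherwise, for each core ideal $A''$ with $A\subsetneq A''\subsetneq A'$ and each $\theta'\in\Theta$ with $\theta'\le\theta$, form
$$X^+\oplus D(A,A'',\theta')\oplus D(A'',A',\theta')\oplus X^-,$$
provided both entries exist. They schedule disjoint subsets of $W(A,A',\theta)$, because $\overline A$ is monotone in $A$.

We discard infeasible candidates. If any remain, we store one of minimum budget as $D(A,A',\theta)$.

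Replacing a segment of a feasible schedule by a feasible schedule of the same items preserves feasibility. If the new segment has no larger budget, neither does the whole schedule. Thus, by Lemma 10 and induction on $\beta-\alpha$, the entry corresponding to a hill $(\alpha,\beta)$ exists and has budget at most $b(Z(\alpha,\beta))$. By Lemma 10(iii), the entry $D(\emptyset,U,\max\Theta)$ is optimal.

There are $O(n^{3w+2})$ candidates, and each can be built and checked in time $O(n^2)$. ∎

**Theorem 12 (Augmented Series-Parallel Orders).** *For fixed $k\ge1$, Budget Minimization on a given $k$-augmentation of a series-parallel order can be solved in time $n^{6k+O(1)}$.*

*Proof.* We may assume that at least one pair is added. Take a binary decomposition tree of the base order, and mark the at most $2k$ jobs that occur in added pairs. Call a node *active* if its subtree contains a marked job.

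Let $M$ be the job set of a maximal subtree without marked jobs. It is a module of the base order and meets no added pair, so it is also a module of $\trianglelefteq$. Both orders agree on $M$, since a sequence of relations that leaves $M$ and returns would create a cycle. By Lemmas 6(i) and 7, we can replace every such $M$ by a sorted chain of items.

At every active series node, insert a dummy item of cost zero between the two children. This does not change the order on the other items, and so it does not change the minimum budget.

The pendants are the chains whose subtree has a parallel node as its parent. All other items form the core. Property (a) is clear. For (b), consider comparable items in two different pendants. If they are comparable in the base order, their lowest common ancestor is an active series node, and its dummy lies between them. Otherwise their relation uses an added pair, and a marked job lies between them.

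For a marked job $u$, consider the series nodes on the path from the root to $u$. Their dummies, the items of their inactive children, and $u$ together form a chain. These at most $2k$ chains cover the core. There are $O(n)$ items, so Theorem 11 with $w=2k$ completes the proof. ∎

### 4.2 Convex Bipartite Partial Orders and Forests

For the remaining classes we run the recursion of Gottschau et al. on connected sets in place of intervals. We need its two composition rules.

**Lemma 13 (Composition Rules; [5, Lemmas 16, 21, 23, 28 and Theorem 24]).**

(i) *Given schedules in increasing irreducible structure for disjoint instances, merging their blocks by $\preceq$, while keeping the order within each instance, gives such a schedule for the disjoint union.*

(ii) *Consider a bipartite instance with $N^-\neq\emptyset$. For $j\in N^-$, let $F_j$ consist of $j$ and its predecessors, scheduled with $j$ last. Let $I_1,I_2,\dots$ be the blocks of a schedule in increasing irreducible structure for $N\setminus F_j$. Compare the prefixes $F_j\oplus I_1\oplus\dots\oplus I_t$, $t\ge0$, by $\preceq$, using the budgets of these schedules, and let $J_j$ be the longest minimal one. If $J_{j^*}$ is minimal among all $J_j$, then $J_{j^*}$, followed by the remaining blocks for $j^*$, is a schedule of $N$ in increasing irreducible structure.*

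In a bipartite instance, let $\mathcal S(i)$ be the set of successors of $i\in N^+$. For $C\subseteq N^-$, put
$$N[C]=C\cup\{i\in N^+:\emptyset\ne\mathcal S(i)\subseteq C\}.$$
A non-empty set $C$ is *connected* if the comparability graph of $N[C]$ is connected.

**Lemma 14 (Recursion on Connected Sets).** *Fix $q$. Suppose $N^-$ is given with a linear order in which every $\mathcal S(i)$ is a union of at most $q$ intervals. If there are at most $\Gamma\ge1$ connected sets, an optimal schedule can be computed in time $O(\Gamma n^2\log n)$.*

*Proof.* For every $D\subseteq N^-$, the components of $N[D]$ have the form $N[C]$ with $C$ connected. They can be found in time $O(n)$ as follows. Prefix sums identify the jobs $i$ with $\mathcal S(i)\subseteq D$. A sweep joins consecutive jobs of $N^-$ that share an interval of such an $\mathcal S(i)$. Then we join the intervals that belong to the same $\mathcal S(i)$.

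We compute a schedule of $N[C]$ in increasing irreducible structure recursively for connected $C$, and store each result. For $j\in C$, removing $j$ and its predecessors from $N[C]$ leaves $N[C\setminus\{j\}]$. We merge the schedules of its components by Lemma 13(i), and choose $j$ by Lemma 13(ii). Looking up, merging, and scanning the blocks takes time $O(n\log n)$ for each pair $(C,j)$.

Finally, we merge the schedules of the components of $N[N^-]$ with the isolated jobs of $N^+$. The result is optimal by Lemma 6(i). ∎

**Theorem 15 (Convex Orders, Forests, and Tree-Convex Orders).** *For fixed $k\ge1$ and $\ell\ge2$, Budget Minimization can be solved in time*

(i) *$O(n^{2k+4}\log n)$ on a given $k$-augmentation of a convex bipartite order,*

(ii) *$O(n^{k+3}\log n)$ on a given $k$-augmentation of a forest, and*

(iii) *$O(n^{\ell+2}\log n)$ on a tree-convex order with a given tree that has at most $\ell$ leaves.*

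*Proof.* Reversing the partial order and negating all costs maps each schedule to its reverse and lowers every budget by $c(N)$. So we may assume that the forest is an out-forest, and that the linear order or tree is defined on the upper side of the bipartite order. From now on, $N^+$ and $N^-$ refer to the costs after this step. We apply Lemma 14 to the bipartite reduct, as Theorem 2 permits.

In (i) and (ii), order $N^-$ by the convex order or by depth-first search, respectively. Every principal filter of the base order then meets $N^-$ in an interval. A principal filter of $\trianglelefteq$ is a union of at most $k+1$ principal filters of the base order: one for its generator, and one for the head of each added pair that it reaches. Hence we can take $q=k+1$.

To count connected sets, let $C$ be connected with $|C|\ge2$. Let $F$ be the filter of $\trianglelefteq$ generated by $N[C]\cap N^+$. Then $F\cap N^-=C$, and $F$ is connected in the graph formed by the base relations and the added pairs. Deleting the added pairs splits $F$ into at most $k+1$ connected filters of the base order.

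In (i), each of these filters meets $N^-$ in an interval, so $\Gamma=O(n^{2k+2})$. In (ii), each of them is a rooted subtree determined by its root, so $\Gamma=O(n^{k+1})$.

In (iii), partition the tree into at most $\ell$ paths and concatenate them. A subtree meets each path in an interval, so we can take $q=\ell$. Every connected set is the intersection of $N^-$ with a subtree. A subtree is determined by its at most $\ell$ leaves, so $\Gamma=O(n^\ell)$. ∎

Theorems 4, 12, and 15 together prove Theorem 1.

## 5 Conclusion and Future Work

Both tractable classes of [5] remain tractable after any fixed number of given precedence constraints is added. Under SETH, the degree of the polynomial must grow linearly with this number. The rate is exactly two per constraint for convex bipartite orders and exactly one for forests.

Two gaps remain. In the three rows of Theorem 1 with an exact coefficient, the exponents still differ by an additive three. For general series-parallel orders, we only know that the rate lies between one and six under SETH.

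Our lower bounds also use costs of polynomial size. Splitting jobs into unit-cost copies would multiply the added constraints, so the dependence on $k$ for unit costs remains open.
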